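# HOW MUCH ADAPTIVITY IS WORTH IN LINEAR BAYESIAN OPTIMIZATION ON THE SPHERE: A BATCH TRADE-OFF FOR EVERY CENTRED GAUSSIAN PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a linear function on the sphere with a Gaussian prior, a query schedule fixed in advance is known to be optimal when the final query is confined to an equator and its posterior expected value is squared. We determine how much of this survives when the final query is confined to an arbitrary symmetric set. The prior is a centred Gaussian on $\mathbb R^n$, and the learner makes $T$ noisy queries anywhere on the sphere. We study the largest ratio, over terminal sets, between the sequential value and the best value attainable in $r$ batches. An explicit function of the prior spectrum, the noise level, $T$ and $r$ gives this ratio up to a factor $O(\log^2 2r)$, and so up to absolute constants for non-adaptive schedules. In the worst case over priors and budgets, the ratio is $\Theta_\epsilon\big(\sqrt{n/(r\log n)}\big)$ for all $r\le n^{1-\epsilon}$. Without the square in the score, the ratio is of the order of the square root of these expressions.

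## 1 INTRODUCTION

Bayesian optimization is sequential because each response is expected to change where one should look next. Anonymous (2027) exhibits a setting in which it does not. The unknown function is linear on the sphere, queries have prices, and one final query is scored. The points affordable for that query form an equator or a band around one. The reward is then a quadratic form in the posterior mean (for a band, under a further assumption), and the optimal schedule needs no feedback. That paper expects adaptivity to regain its value for other rewards, but does not say how much. One might hope that fixed schedules stay within a constant factor of optimal, or that a few batches repair the loss.

We show that both hopes fail, and we measure by how much. Our model has three ingredients. *Unrestricted exploration.* The learner makes $T$ queries anywhere on the sphere, under a centred Gaussian prior and Gaussian noise. *An arbitrary terminal set.* The final query must lie in a symmetric set $K$, which amounts to changing the surcharge in the price. *Limited feedback.* The queries are issued in $r$ batches, so that $r=1$ is a fixed schedule. The *gap* is the largest ratio, over $K$, of the sequential value to the $r$-batch value. Our contributions are the following.

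- **The prior spectrum determines the gap** (Section 4.1): a one-dimensional minimization gives it up to absolute constants for $r=1$, and up to $O(\log^2 2r)$ for every $r$.
- **The worst case has a sharp order** (Section 4.1): for the squared score and $r\le n^{1-\epsilon}$ it is $\sqrt{n/(r\log n)}$, up to constants depending only on $\epsilon$.
- **Any sequential policy can be compressed** (Sections 4.2 and 4.3): each batch simulates several possible futures of the policy, measures each along one direction, and follows the best.
- **Extra queries do not replace batches** (Sections 4.4 and 4.5): for an isotropic prior and $r\le cn/\log n$, there is a terminal set on which $O(r\log n)$ sequential queries beat every $r$-batch policy with $cn$ queries.

## 2 RELATED WORK

**Non-adaptive optimality.** Adaptation does not help in linear estimation with a Gaussian prior and Gaussian noise (Kadane et al., 1988). Anonymous (2027) obtains an optimization version and solves the resulting design problem by water-filling, under a commuting assumption. Kleywegt et al. (2026) solve the static design problem for convex spectral criteria. Linear models on the sphere are also used in practice (Doumont et al., 2025). We ask what is lost by planning statically at all.

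**Stochastic probing.** When single coordinates are probed and the objective is a monotone norm, the adaptivity gap is $O(\log^2 n)$ (Li et al., 2025), which is nearly tight (Rubinstein & Singla, 2026). Our queries have arbitrary directions, our norms need not be monotone, and our gap is polynomial. Descending a tree is the standard source of adaptivity gaps (Gupta et al., 2017; Bradac et al., 2019; Jiang et al., 2018), and we borrow that idea. The usual tree has a separate variable for each edge or node, so its dimension is exponential in its depth. We place the tree in polynomial dimension as a random tree code (Gallager, 1968). The work is to show that linear queries cannot exploit the overlaps this creates.

**Bandits and batches.** Maiti et al. (2026) give an action set on which adaptivity improves the minimax sample complexity of linear pure exploration polynomially. In Gaussian process bandits, $O(\log\log T)$ batches give near-optimal worst-case regret (Li & Scarlett, 2022). These are minimax statements. We compare with the Bayes-optimal value of each instance, and find that polynomially many batches can fall short.

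**Techniques.** Our lower bound sets aside a few exceptional labels of a random object and treats the rest as fresh. This idea comes from presampling in cryptography (Unruh, 2007; Coretti et al., 2018). Our upper bound uses the matrix Laplace method of Tropp (2012), with Minsker's (2017) device for removing the dimension.

## 3 PROBLEM SETUP

**Notation.** $|x|$ is the Euclidean norm, $|x|_W^2=x^\top Wx$, and $\preceq$ is the Loewner order. Logarithms are natural. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants unless a subscript indicates otherwise.

### 3.1 Terminal sets and batches

The unknown vector $z\in\mathbb R^n$ is Gaussian with mean zero and precision $\Lambda\succ0$. We use a basis in which $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. A query $m\in\mathbb S^{n-1}$ returns $m^\top z$ plus independent centred Gaussian noise of variance $\sigma^2>0$. The pole that stereographic projection omits plays no role, since $m$ and $-m$ carry the same information.

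An *$r$-batch policy* makes at most $T$ queries in at most $r$ batches. The size and content of a batch may depend on private randomness and on all earlier responses. A *terminal set* is a nonempty compact $K=-K\subseteq\mathbb S^{n-1}$. With $\mu$ the final posterior mean and $q\in\{1,2\}$, put

$$\|\mu\|_K=\max_{m\in K}m^\top\mu,\qquad V_r(K)=\sup_{r\text{-batch policies}}\mathbb E\|\mu\|_K^q,\qquad \mathrm{Gap}_r=\sup_K\frac{V_T(K)}{V_r(K)}.$$

Thus $V_T$ is the fully sequential value. The case $q=1$ is the usual objective of Bayesian optimization, and $q=2$ is the score of Anonymous (2027).

To see the latter, take that paper's model with base price $\kappa$ and final budget $\hat B=\kappa$. Its surcharge $(c^\top m)^2$ makes the affordable set an equator, and its random baseline has mean zero. Now replace the surcharge by $\frac{\kappa}{8T}\operatorname{dist}(m,K)^2$, keep the baseline symmetric, and set the exploration budget to $\kappa(T+\frac12)$. Any $T$ queries are then affordable, no $T+1$ are, and the score is $\|\mu\|_K^2$.

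### 3.2 Bayesian updates

We whiten. The vector $g=\Lambda^{1/2}z$ is standard Gaussian, its posterior mean is $\nu=\Lambda^{1/2}\mu$, and we write $\|x\|=\|\Lambda^{-1/2}x\|_K$. For a random vector $Z$, let $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Define

$$w_i=\frac{1+\sigma^2\lambda_i}{T},\qquad W=\operatorname{diag}(w_1,\dots,w_n).$$

A *unit measurement* of $a\in\mathbb R^n$ is an observation of $a^\top g$ with standard normal noise. It can be made with $\lceil\sigma^2a^\top\Lambda a\rceil$ queries: repeat the query proportional to $\Lambda^{1/2}a$, average, rescale, and add private noise if needed. So $w_i$ is roughly the fraction of the budget needed to learn coordinate $i$.

Under any policy, the Gaussian update gives $\nu=\sum_{t\le T}v_t\xi_t$. The $\xi_t$ are independent standard normals, and $v_t$ is determined by the private randomness and $\xi_1,\dots,\xi_{t-1}$. With $F=\sigma^{-2}\Lambda^{-1/2}\big(\sum_t m_tm_t^\top\big)\Lambda^{-1/2}$, we have $\Gamma:=\sum_tv_tv_t^\top=I-(I+F)^{-1}$. This matrix has rank at most $T$ and satisfies $\Gamma\preceq F$, while $\sigma^2\operatorname{tr}(\Lambda F)\le T$. Hence, always,

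$$\Gamma\preceq I,\qquad \operatorname{tr}\Gamma\le T,\qquad \operatorname{tr}(W\Gamma)\le2. \tag{1}$$

## 4 THE VALUE OF ADAPTIVITY

### 4.1 A formula on the prior spectrum

Define

$$S(s)=\sum_{i:\,w_i\le1/s}w_i,\qquad \mathcal G_r=\inf_{s\ge4r}\Big\{1+\frac{s}{r\log s}+S(s)\Big\}. \tag{2}$$

**Theorem 1.** *For all $n,T,r\ge1$, every centred Gaussian prior, every $\sigma>0$ and $q\in\{1,2\}$,*

$$c\,\mathcal G_r\ \le\ \mathrm{Gap}_r^{\,2/q}\ \le\ C\,\mathcal G_r\Big(1+\frac{\log r}{\log 2\mathcal G_r}\Big)^2 .$$

The two sides agree up to constants whenever $r$ is at most a fixed power of $2\mathcal G_r$, and in particular for $r=1$.

**Corollary 2 (Worst case).** *Let $0<\epsilon<1$, $n\ge3$ and $1\le r\le n^{1-\epsilon}$. Then*

$$\sup_{\Lambda,\sigma,T}\mathrm{Gap}_r\ \asymp_\epsilon\ \Big(\frac{n}{r\log n}\Big)^{q/4}.$$

*This order is attained with $\Lambda=I$, $\sigma=1$ and $T\asymp\sqrt{nr\log n}$.*

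**Interpreting the formula.** The threshold $s$ divides the directions into *cheap* ones, with $w_i\le1/s$, and *dear* ones. On the cheap directions, one random batch comes within a factor $O(1+S(s))$ of the squared score under full information. On the dear directions, any policy can afford only about $s$ unit measurements. In the tight regime, $r$ batches reproduce about $r\log s$ of them.

For $\Lambda=\lambda I$ and $\tau=T/(1+\sigma^2\lambda)\ge4$, equation 2 gives $\mathcal G_r\asymp1+\min\{\tau/(r\log\tau),\,n/\tau\}$. The value of adaptivity therefore first rises and then falls with the budget.

We prove Theorem 1 and Corollary 2 in Appendix B.5, from the results below.

### 4.2 From martingales to queries

The upper bound needs a converse to equation 1. Let $\xi_1,\dots,\xi_J$ be independent standard normals, independent of a random seed, and cut the indices into at most $r$ fixed consecutive groups. Call $\sum_iv_i\xi_i$ an *$r$-stage sum* if each $v_i$ is a function of the seed and of the $\xi$'s in earlier groups. Write $U=V_r(K)^{1/q}$.

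**Lemma 3 (Simulation).** *If an $r$-stage sum always satisfies $\sum_iv_iv_i^\top\preceq I$ and $\sum_i|v_i|_W^2\le1$, then $\|\sum_iv_i\xi_i\|_{L^q}\le2\lceil2J/T\rceil\,U$.*

The proof is in Appendix B.1.

### 4.3 Compressing a sequential policy

**Proposition 4.** *For every terminal set $K$ and every $s\ge4r$,*

$$\Big(\frac{V_T(K)}{V_r(K)}\Big)^{2/q}\ \lesssim\ \frac{s\log s}{r\log^2(s/r)}+S(s).$$

The proof, in Appendix B.2, cuts the sequential posterior path into about $r$ stages. In each batch we sample $N\asymp\sqrt{s/r}$ possible next stages without using new data. We then measure one direction for each of them and retain the stage with the largest innovation. The retained path has exactly the law of the sequential path, and the selection correlates it with the true $z$.

### 4.4 A tree that batches cannot descend

Fix $d\ge2$ and give every finite sign string $\omega$ a *label* $u(\omega)\in\{\pm d^{-1/2}\}^d$. View $\mathbb R^{dL}$ as $L$ *layers* of $d$ coordinates. For a string of length $t\le L$, set

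$$X(\omega)=\big(\omega_1u(\emptyset),\ \omega_2u(\omega_1),\ \dots,\ \omega_tu(\omega_1\cdots\omega_{t-1}),\ 0,\dots,0\big).$$

The *descent policy* makes a unit measurement of the current label, placed in layer $t$, and takes $\omega_t$ to be the sign of the response. Different layers are independent, and $\mathbb E[\xi\operatorname{sign}(\xi+\xi')]=1/\sqrt\pi$ for independent standard normals. So each layer adds $1/\sqrt\pi$ to $\mathbb E\langle X(\omega),g\rangle$, for a total of $L/\sqrt\pi$. A batched policy can do far worse, although it knows every label.

**Lemma 5 (Tree).** *For each $d\ge2$ there is a labelling with the following property. For all $L,r\ge1$ and every $r$-batch policy, the restriction $\nu'$ of the whitened posterior mean to any fixed $dL$ coordinates satisfies*

$$\mathbb E\max_{\omega\in\{\pm1\}^L}\langle X(\omega),\nu'\rangle^2\ \lesssim\ rL\log(dL)+\frac Ld\,\mathbb E|\nu'|^2 .$$

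The second term accounts for overlaps between labels, and it is essential that it carries no factor $r$. We prove the lemma in Appendix B.3, together with the following consequence.

**Corollary 6 (Queries against batches).** *Let $\Lambda=I$, $\sigma=1$ and $n\ge3$. There are $c,C>0$ such that, whenever $L=\lceil Cr\log n\rceil\le n/2$, some finite terminal set has this property: $L$ sequential queries earn at least twice the value of every $r$-batch policy with at most $cn$ queries.*

### 4.5 Fitting the tree to the prior

**Proposition 7.** *Let $s\ge4$, and let $d$ be an integer with $2\le d\le\min\{s,\,S(s)-1\}$. There is a finite terminal set $K$ such that, for every $r$,*

$$\Big(\frac{V_T(K)}{V_r(K)}\Big)^{2/q}\ \gtrsim\ \min\Big\{d,\ \frac{s}{r\log s}\Big\}.$$

The construction, in Appendix B.4, arranges the cheap coordinates in layers, with the costliest nearest the root, and weights each layer by its cost. Because the weights decrease with depth, each weighted path is a nonnegative combination of its own prefixes, to which Lemma 5 applies.

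## 5 DISCUSSION

**How far non-adaptivity extends.** By Theorem 1, fixed schedules are within a bounded factor of optimal for all terminal sets exactly when $\mathcal G_1$ is bounded. Our worst-case instances have an isotropic prior, a Gaussian likelihood and known, nearly flat prices. The loss comes from the shape of the terminal set.

**Nonzero prior means.** The upper bounds persist. Let $U_r(\mu_0)$ be the $q$-th root of the $r$-batch value under prior mean $\mu_0$. Jensen's inequality gives $U_r(\mu_0)\ge\|\mu_0\|_K$, and the triangle inequality gives $|U_r(\mu_0)-U_r(0)|\le\|\mu_0\|_K$. Hence $U_T(\mu_0)/U_r(\mu_0)\le1+2U_T(0)/U_r(0)$.

**Limitations.** The gap is a worst case over terminal sets, and our hard sets are random and large. The compressed policy needs access to a good sequential one, so it is not an efficient planning algorithm. Exploration is limited by a query count, not by general prices. When $r$ is superpolynomial in $\mathcal G_r$, a factor of up to $O(\log^2 2r)$ separates our bounds, and we leave its removal open.

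## REFERENCES

Anonymous. Optimal Bayesian optimization with stereographic functions. Submitted to *ICLR*, 2027.

D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.

S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

C. Doumont, D. Fan, N. Maus, J. R. Gardner, H. Moss, and G. Pleiss. We still don't understand high-dimensional Bayesian optimization. arXiv:2512.00170, 2025.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *SODA*, 2017.

S. Jiang, G. Malkomes, B. Moseley, and R. Garnett. Efficient nonmyopic active search with applications in drug and materials discovery. arXiv:1811.08871, 2018.

J. B. Kadane, G. W. Wasilkowski, and H. Woźniakowski. On adaption with noisy information. *Journal of Complexity*, 4, 1988.

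A. J. Kleywegt, J. Milz, M. Singh, and W. Xie. Optimal spectral design with prior information. arXiv:2605.27837, 2026.

J. Li, Y. Liu, and Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. *FOCS*, 2025.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 2017.

A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

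## A FACTS USED IN THE PROOFS

Call $Z$ *subgaussian* if $\mathbb Ee^{\theta Z}\le e^{\theta^2/2}$ for all $\theta$. Averaging over $\theta\sim\mathcal N(0,\frac12)$, and then applying Jensen's inequality to $N$ such variables, gives

$$\mathbb Ee^{Z^2/4}\le\sqrt2,\qquad \mathbb E\max_{i\le N}Z_i^2\le4\log(\sqrt2N). \tag{3}$$

We also use that the maximum of $N\ge2$ independent standard normals has mean at least $c\sqrt{\log N}$.

**Lemma 8.** *Let $E_j$ (adapted) and $D_j$ (predictable) be finitely many bounded symmetric $n\times n$ random matrices with $\mathbb E_{j-1}e^{E_j}\preceq I+D_j$. Put $Y=\sum_j(E_j-D_j)$. For $t>0$,*

$$\Pr(\lambda_{\max}(Y)\ge t)\le\frac{\mathbb E[-\operatorname{tr}Y]}{e^t-1-t}.$$

*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+E}\le\operatorname{tr}\exp(H+\log\mathbb Ee^E)$ for fixed symmetric $H$ and random symmetric $E$ (Tropp, 2012). Since $\log\mathbb E_{j-1}e^{E_j}\preceq\mathbb E_{j-1}e^{E_j}-I\preceq D_j$, induction gives $\mathbb E\operatorname{tr}e^Y\le n$. Thus $\mathbb E\operatorname{tr}(e^Y-I-Y)\le\mathbb E[-\operatorname{tr}Y]$. The function $e^x-1-x$ is nonnegative and increases for $x>0$, so Markov's inequality applies. □

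## B PROOFS

### B.1 Proof of Lemma 3

Cut the sum into at most $\lceil2J/T\rceil$ consecutive pieces of at most $\lceil T/2\rceil$ terms. By the triangle inequality, it suffices to bound one piece by $2U$. We build a policy that draws the seed and all $\xi$'s preceding the piece privately. Reindex the piece from $1$, and set

$$\bar v_i=\frac{v_i}2,\qquad C_i=I-\sum_{l\le i}\bar v_l\bar v_l^\top\succeq\frac34I,\qquad a_i=\frac{C_{i-1}^{-1}\bar v_i}{\sqrt{1-\bar v_i^\top C_{i-1}^{-1}\bar v_i}}.$$

Suppose the posterior covariance of $g$ is $C_{i-1}$. A unit measurement of $a_i$ moves the mean by $C_{i-1}a_i/\sqrt{1+a_i^\top C_{i-1}a_i}=\bar v_i$ times a fresh standard normal innovation, which we take as $\xi_i$. The covariance becomes $C_i$. All the $a_i$ of a group are known when the group begins, so at most $r$ batches are used.

Precisions add, so $\sum_ia_ia_i^\top=C_{\rm last}^{-1}-I\preceq\frac13\sum_iv_iv_i^\top$. As $\sigma^2\Lambda\preceq TW$, the number of queries is at most $\lceil T/2\rceil+T/3<T+1$, and hence at most $T$. Given the seed, the earlier $\xi$'s and the unit measurements, the mean of $g$ is $\frac12\sum_iv_i\xi_i$. This is a conditional expectation of the policy's full posterior mean, so its $L^q$ norm is at most $U$. □

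### B.2 Proof of Proposition 4

Write $f(s)=s\log s/(r\log^2(s/r))$, and note that $f(s)\ge1$. If $r\ge T$, there is nothing to prove. If $r<T$ and $s>4T$, then $S(4T)=0$ and $f(4T)\le2f(s)$. We may therefore assume $4r\le s\le4T$.

Fix a sequential policy, and let $P$ project onto the cheap coordinates. We show that

$$\|P\nu\|_{L^q}\lesssim\sqrt{1+S(s)}\;U,\qquad \|(I-P)\nu\|_{L^q}\lesssim\sqrt{f(s)}\;U. \tag{4}$$

*Step 1 (cheap directions).* Suppose there are $k\ge1$ of them. Then $S=S(s)$ satisfies $k/T\le S\le k$. Put $j=\min\{k,\lceil k/S\rceil\}\le T$. Let $\Pi$ project onto a uniformly random $j$-dimensional subspace of the range of $P$, so that $\mathbb E\operatorname{tr}(W\Pi)=jS/k\le2$.

For fixed $\Pi$, apply Lemma 3 to an orthonormal basis of its range divided by $\sqrt{1+\operatorname{tr}(W\Pi)}$. Averaging over $\Pi$ gives $\|\Pi g\|_{L^q}\le4\sqrt3\,U$.

Both $\Pi g$ and $Pg$ are a uniform direction in the range of $P$ times an independent length. These lengths have $L^q$ norms at least $\sqrt{2j/\pi}$ and at most $\sqrt k$, respectively. By Jensen's inequality, $\|P\nu\|_{L^q}\le\|Pg\|_{L^q}\lesssim\sqrt{k/j}\,U$. Finally, $k/j\le1+S$.

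*Step 2 (stages).* Realize the policy's innovations as the unit-time increments of a Brownian motion $B$. Put $M_x=\int_0^x(I-P)v_{\lceil y\rceil}\,dB_y$. This is a continuous martingale with $M_T=(I-P)\nu$. On the dear coordinates $I\preceq sW$, so by equation 1 its matrix quadratic variation obeys

$$[M]_T\preceq I,\qquad\operatorname{tr}(W[M]_T)\le2,\qquad\operatorname{tr}[M]_T\le2s. \tag{5}$$

Let $\theta_0=0$. Let $\theta_j$ be the first time $x\ge\theta_{j-1}$ with $|M_x-M_{\theta_{j-1}}|_W^2=4/r$, or $T$ if there is none. The increments $\Delta_j=M_{\theta_j}-M_{\theta_{j-1}}$ have conditional mean zero and satisfy

$$|\Delta_j|_W^2\le4/r,\qquad|\Delta_j|^2\le h:=4s/r .$$

From any $\theta_j$ onwards, the conditional expectation of the remaining sum of $|\Delta|_W^2$ is at most $2$. Completing $r$ more stages before time $T$ requires that sum to reach $4$. By Markov's inequality, $\Pr(\theta_{lr}<T)\le2^{-l}$.

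We will show that $\|\Delta_1+\dots+\Delta_r\|_{L^q}\lesssim\sqrt{f(s)}\,U$. The argument applies unchanged to stages $lr+1,\dots,(l+1)r$, conditionally on the history up to $\theta_{lr}$. That block vanishes unless $\theta_{lr}<T$. Summing over $l$ with weights $2^{-l/q}$ then gives the second bound in equation 4.

*Step 3 (selection).* Put $N=\lfloor\sqrt h\rfloor\ge4$. For $j=1,\dots,r$, extend the history retained so far to the next stopping time in $N$ independent ways, using fresh Brownian motions from the seed. Call the increments $\Delta_{j1},\dots,\Delta_{jN}$. Draw independent standard normals $\xi_{j1},\dots,\xi_{jN}$, and retain the extension with the largest one. Write $\Delta_j$ for its increment, and set $Z=\sum_{j,i}\Delta_{ji}\xi_{ji}$.

Given all the $\xi$'s, the retained history has the law of the original one, so it is independent of them. Given the $\xi$'s and the whole retained history, each rejected increment has mean zero. Therefore

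$$\mathbb E[Z\mid\text{retained history}]=\Big(\mathbb E\max_{i\le N}\xi_{1i}\Big)\sum_{j\le r}\Delta_j,\qquad\text{so}\qquad\Big\|\sum_{j\le r}\Delta_j\Big\|_{L^q}\lesssim\frac{\|Z\|_{L^q}}{\sqrt{\log h}}. \tag{6}$$

*Step 4 (the candidates overlap little).* Let $A_j=\sum_{l\le j}\sum_i\Delta_{li}\Delta_{li}^\top$. Let $\Gamma_j$ be the quadratic variation of retained stage $j$, and let $\bar\Gamma_j$ be its conditional mean given the earlier retained stages. By optional stopping, $\bar\Gamma_j$ is also the conditional second moment of each $\Delta_{ji}$. Put $\bar\Gamma=\sum_{j\le r}\bar\Gamma_j$ and $t=5\log s$. We condition on the $\xi$'s and apply Lemma 8 twice.

First, $e^{-x}\le1-x/2$ on $[0,1]$. So we may take $E_j=-\Gamma_j$ and $D_j=-\bar\Gamma_j/2$, which gives $Y\succeq\bar\Gamma/2-I$.

Second, let $\beta=\log(h/N)\ge\frac12\log h$. For $|\Delta|^2\le h$, convexity gives $\exp(\beta\Delta\Delta^\top/h)\preceq I+\Delta\Delta^\top/N$. Revealing the candidates one at a time, we may take $E_{ji}=\beta\Delta_{ji}\Delta_{ji}^\top/h$ and $D_{ji}=\bar\Gamma_j/N$. This gives $Y=\beta A_r/h-\bar\Gamma$.

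In both cases $\mathbb E[-\operatorname{tr}Y]\le2s$ by equation 5, and $e^t-1-t\ge s^5/2$. So, outside an event of probability at most $8s^{-4}$,

$$A_r\preceq\frac h\beta(3t+2)I\preceq aI,\qquad a:=\frac{34\,h\log s}{\log h}\ge h .$$

*Step 5 (simulation).* The vectors $v_{ji}=a^{-1/2}\Delta_{ji}\mathbf 1[A_j\preceq aI]$ define an $r$-stage sum of length $rN\le2\sqrt{rs}\le s\le4T$. They satisfy $\sum v_{ji}v_{ji}^\top\preceq I$ and $\sum|v_{ji}|_W^2\le4N/a\le1$. On the event $\mathcal E=\{A_r\preceq aI\}$, this sum equals $Z/\sqrt a$. By Lemma 3, $\|Z\mathbf 1_{\mathcal E}\|_{L^q}\le16\sqrt a\,U$.

For any realized candidate, Lemma 3 applied to the single fixed vector $\Delta_{ji}/\sqrt h$ gives $\|\Delta_{ji}\|\lesssim\sqrt h\,U$. Hence $\|Z\|_{L^4}\lesssim s\sqrt h\,U$. Hölder's inequality then gives

$$\|Z\mathbf 1_{\mathcal E^c}\|_{L^q}\le\|Z\|_{L^4}\Pr(\mathcal E^c)^{1/4}\lesssim\sqrt h\,U.$$

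Thus $\|Z\|_{L^q}\lesssim\sqrt a\,U$. Since $a/\log h\lesssim f(s)$, equation 6 completes the proof. □

### B.3 Proof of Lemma 5 and Corollary 6

*Proof of Lemma 5.* Draw all labels independently and uniformly. Fix $L$, and put $k=dL\ge2$ and $J=4k^4$.

*Step 0 (segments).* A *segment* runs from a string $\omega'$ to a proper extension $\omega$ of length at most $L$. If $\omega$ has $\ell$ more symbols than $\omega'$, the segment's vector $y=X(\omega)-X(\omega')$ has $|y|^2=\ell$. Let $Q$ be the support of $y$. The segment *uses* the labels of the $\ell$ strings from $\omega'$ up to, but excluding, $\omega$.

Let $H$ be a prefix-closed set of strings of length less than $L$. Its *frontier* $\partial H$ consists of the $|H|+1$ minimal strings outside $H$. To *expose* a segment that starts on $\partial H$ is to add the strings it uses to $H$. A *chain* is a sequence of segments exposed in turn, starting from empty $H$. The segments of a chain use disjoint sets of labels. After fewer than $J$ of them, $|\partial H|\le JL$.

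*Step 1 (choosing the labels).* For $x\in\mathbb R^k$, let

$$\psi(y,x)=\exp\big(d\langle y,x\rangle^2/(4|x_Q|^2)\big),$$

with $0/0=0$. On $Q$, the entries of $\sqrt d\,y$ are independent signs. So equation 3 gives $\mathbb E_u\psi(y,x)\le\sqrt2$ for every $x$.

Let $\mathcal P$ be the set of pairs $(p,A)\in[-k,k]^k\times[-1,1]^{k\times k}$ with all entries in $k^{-1}\mathbb Z$. Then $|\mathcal P|=(2k^2+1)^k(2k+1)^{k^2}\le2^{3k^3}$. Call a segment *bad* for $(p,A)$ if

$$\mathbb E_{\zeta\sim\mathcal N(0,I)}\,\psi(y,p+A\zeta)>k^{11}2^\ell .$$

By Markov's inequality, this has probability at most $\sqrt2\,k^{-11}2^{-\ell}$ over the labels.

Fix an $L$-tuple of elements of $\mathcal P$. A chain of fewer than $J$ segments has at most $JL2^\ell$ continuations of length $\ell$. Summed over all continuations, the probability of being bad for some element of the tuple is at most $\sqrt2JL^3k^{-11}\le\frac12$. By independence, the expected number of $J$-segment chains in which every segment is bad for some element is at most $2^{-J}$.

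A union bound over the at most $2^{3k^4}$ tuples leaves probability at most $2^{-k^4}$, and $\sum_L2^{-(dL)^4}<1$. We fix a labelling for which no such chain exists, for any $L$ and any tuple.

*Step 2 (exposing the exceptions).* If $r>L$, Jensen's inequality and equation 3 bound the left side of the lemma by $CL^2$, which suffices. Assume $r\le L$.

Let $\mathcal F_b$ be the information after batch $b$, and let $\nu_b\in\mathbb R^k$ be the restricted posterior mean at that time. Thus $\nu_0=0$ and $\nu_r=\nu'$. Enlarging the probability space if necessary, write $\nu_b=\nu_{b-1}+\Sigma_b^{1/2}\zeta_b$. Here $\Sigma_b\preceq I$ is $\mathcal F_{b-1}$-measurable, and $\zeta_b$ is standard Gaussian and independent of $\mathcal F_{b-1}$.

Let $(p_b,A_b)\in\mathcal P$ be nearest to $(\nu_{b-1},\Sigma_b^{1/2})$. Put $\tilde\nu_b=p_b+A_b\zeta_b$ and $e_b=\nu_b-\tilde\nu_b$. Rounding coordinate $i$ of the mean has squared error at most $(1+\nu_{b-1,i}^4)/k^2$, and $\mathbb E\nu_{b-1,i}^4\le3$ by Jensen's inequality. Rounding the matrix has squared Frobenius error at most $1$. Hence $\mathbb E|e_b|^2\le3$.

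Start with $H_0$ empty. Obtain $H_b$ from $H_{b-1}$ by repeatedly exposing the first segment, in a fixed order, that starts on the current frontier and is bad for $(p_b,A_b)$, until none remains. Then $H_b$ is $\mathcal F_{b-1}$-measurable. By Step 1, fewer than $J$ segments are exposed in total, so $|\partial H_b|\le JL$.

Let $\mathcal E$ be the event that $\psi(y,\tilde\nu_b)\le k^{22}4^\ell$ for every $1\le b\le r$ and every segment starting on $\partial H_b$. None of these segments is bad for $(p_b,A_b)$. Markov's inequality, conditionally on $\mathcal F_{b-1}$, and a union bound give $\Pr(\mathcal E^c)\le rJL^2k^{-11}\le k^{-2}$. On $\mathcal E$, these segments satisfy

$$\langle y,\tilde\nu_b\rangle^2\lesssim\frac{\ell+\log k}{d}\,|(\tilde\nu_b)_Q|^2. \tag{7}$$

We have $\langle X(\omega),\nu_r\rangle^2\le L|\nu_r|^2$ and $\mathbb E|\nu_r|^4\le3k^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $\sqrt3L$ to the expectation in the lemma.

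*Step 3 (cutting a path).* For $\omega\in\{\pm1\}^L$, let $\omega^b$ be its prefix in $\partial H_b$, and let $\omega^{r+1}=\omega$. Put $y_b=X(\omega^{b+1})-X(\omega^b)$ for $0\le b\le r$. These vectors, some possibly zero, have disjoint supports $Q_b$, and their squared norms sum to $L$. Then

$$\langle X(\omega),\nu_r\rangle=\sum_{b=0}^{r-1}\langle y_b,\nu_r-\nu_b\rangle+\sum_{b=1}^r\langle y_b,e_b\rangle+\sum_{b=1}^r\langle y_b,\tilde\nu_b\rangle .$$

We bound the square of each sum by Cauchy–Schwarz, uniformly in $\omega$.

For $b<r$, the vector $y_b$ is determined by $H_b$ and $\omega^{b+1}\in\partial H_{b+1}$. So it lies in an $\mathcal F_b$-measurable list of at most $JL$ vectors. For each nonzero $y$ in the list, $\langle y,\nu_r-\nu_b\rangle/|y|$ is subgaussian given $\mathcal F_b$, being a conditional expectation of a centred Gaussian of variance at most one. Let $Z_b$ be the largest of their absolute values. The square of the first sum is at most $L\sum_bZ_b^2$, whose mean is $O(rL\log k)$ by equation 3.

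The square of the second sum is at most $L\sum_b|e_b|^2$, whose mean is at most $3rL$.

Each nonzero $y_b$ is a segment starting on $\partial H_b$. On $\mathcal E$, equation 7 bounds the square of the third sum by a constant times

$$\frac{L+r\log k}{d}\sum_b|(\tilde\nu_b)_{Q_b}|^2\le\frac{L+r\log k}{d}\Big(2\sum_{i\le k}\max_b\nu_{b,i}^2+2\sum_b|e_b|^2\Big).$$

By Doob's inequality, the bracket has mean at most $8\,\mathbb E|\nu_r|^2+6r$. Since $\mathbb E|\nu_r|^2\le dL$ and $r\le L$, the whole expression has mean $O\big(\frac Ld\mathbb E|\nu_r|^2+rL\log k\big)$. □

*Proof of Corollary 6.* Take $d=\lfloor n/L\rfloor$, so that $d\ge2$ and $dL\ge n/2$. Let $K=\{\pm X(\omega)/\sqrt L:\omega\in\{\pm1\}^L\}$. Descent uses $L$ queries and gives $\mathbb E\|\mu\|_K\ge\sqrt{L/\pi}$. An $r$-batch policy with at most $cn$ queries has $\mathbb E|\nu|^2\le cn$ by equation 1. Lemma 5 then gives $\mathbb E\|\mu\|_K^2\le C'(1/C+2c)L$ for an absolute $C'$. This is at most $L/(4\pi)$ for suitable $c$ and $C$. □

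### B.4 Proof of Proposition 7

*Step 1 (layers).* Reserve coordinate $1$, which has the largest precision. List the other coordinates with $w_i\le1/s$ in nonincreasing order of $w_i$. Cut the list into layers of size $d$, discarding the remainder. At most $d$ cheap coordinates are lost, so the layers have total weight at least $S(s)-d/s\ge d$.

Let $\bar w_t$ be the average of the $w_i$ in layer $t$, and let $\alpha_t$ be their minimum. Then $\sum_t\bar w_t\ge1$ and $\bar w_{t+1}\le\alpha_t\le\bar w_t\le1/s$. Keep the first $L$ layers, where $L$ is largest with $\sum_{t\le L}\bar w_t\le1$. That sum is at least $1-1/s$, so

$$\tfrac12\le1-\tfrac2s\le\sum_{t\le L}\alpha_t\le1,\qquad\rho^2:=\sum_{t\le L}\alpha_t^2\le\frac1s .$$

*Step 2 (the terminal set).* For $\omega\in\{\pm1\}^L$, let $x(\omega)$ be $X(\omega)$ with layer $t$ multiplied by $\alpha_t$. Then $|x(\omega)|=\rho$. Let $\hat x(\omega)$ agree with $x(\omega)$, except that its first coordinate is

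$$\sqrt{\rho^2-x(\omega)^\top\Lambda x(\omega)/\lambda_1}\in[0,\rho].$$

The vector $m(\omega)=\Lambda^{1/2}\hat x(\omega)/(\rho\sqrt{\lambda_1})$ has unit length. Take $K=\{\pm m(\omega)\}$, so that

$$\rho\sqrt{\lambda_1}\,\|\mu\|_K=R:=\max_\omega|\langle\hat x(\omega),\nu\rangle| .$$

*Step 3 (sequential value).* A unit measurement of a label $u$ in layer $t$ takes at most $1+\sigma^2u^\top\Lambda u=T\bar w_t$ queries. So descent fits the budget. Its output is independent of $g_1$, and hence $\mathbb ER\ge\sum_t\alpha_t/\sqrt\pi\ge1/(2\sqrt\pi)$.

*Step 4 (batched value).* Put $\delta_t=\alpha_t-\alpha_{t+1}$ for $t<L$, and $\delta_L=\alpha_L$. Then $\delta_t\ge0$ and $x(\omega)=\sum_t\delta_tX(\omega_1\cdots\omega_t)$. For an $r$-batch policy, let $\eta_t$ be the expected squared norm of $\nu$ on the first $t$ layers. Summation by parts and equation 1 give

$$\sum_t\delta_t\le\frac1s,\qquad\sum_t\delta_t\,t\le1,\qquad\sum_t\delta_t\eta_t\le\mathbb E|\nu|_W^2\le2 .$$

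Apply Lemma 5 at each depth $t$, and use $\mathbb E\nu_1^2\le1$ for the reserved coordinate. The triangle inequality gives

$$\sqrt{\mathbb ER^2}\ \lesssim\ \rho+\sum_t\delta_t\sqrt{rt\log(dt)}+\sum_t\delta_t\sqrt{t\eta_t/d}.$$

The last sum is at most $\sqrt{2/d}$ by Cauchy–Schwarz. Since $d\le s$ and $(\log x)/x$ decreases for $x\ge4$, we have $\sqrt{t\log(dt)}\le(s+t)\sqrt{2(\log s)/s}$. So the first sum is at most $2\sqrt{2r(\log s)/s}$. Therefore $\mathbb ER^2\lesssim r(\log s)/s+1/d$. Comparing with Step 3 proves the proposition for both values of $q$. □

### B.5 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* For the upper bound, choose $s'$ at which the expression in equation 2 is at most $2\mathcal G_r$. Put $s=\max\{s',4r\mathcal G_r\}$. Then $S(s)\le2\mathcal G_r$, $s/(r\log s)\le4\mathcal G_r$ and $s/r\ge2\mathcal G_r$. Apply Proposition 4, using

$$\frac{s\log s}{r\log^2(s/r)}=\frac{s}{r\log s}\Big(1+\frac{\log r}{\log(s/r)}\Big)^2 .$$

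For the lower bound we may assume $\mathcal G_r>12$, since $\mathrm{Gap}_r\ge1$. Choose $s>4r$ with $s/(r\log s)=\mathcal G_r/3$. Equation 2 gives $S(s)\ge\frac23\mathcal G_r-1$. Hence $d=\lfloor\mathcal G_r/3\rfloor$ satisfies $2\le d\le\min\{s,S(s)-1\}$, and Proposition 7 applies. □

*Proof of Corollary 2.* Put $s_0=4\sqrt{nr\log n}\ge4r$. Then $\log s_0\asymp\log n$ and $\log(s_0/r)\ge\frac\epsilon2\log n$. Every instance has $S(s_0)\le n/s_0$, so Proposition 4 gives the upper bound.

For the lower bound, take $\Lambda=I$, $\sigma=1$ and $T=\lceil2s_0\rceil$. If $s\le T/2$, then $S(s)=2n/T$. If $s>T/2$, then $s/(r\log s)\ge s_0/(r\log s_0)$. Both $2n/T$ and $s_0/(r\log s_0)$ are of order $\sqrt{n/(r\log n)}$, and Theorem 1 finishes the proof. □
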